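# On randomly oriented covariance operators and the predictive order of Hilbertian principal components

Claude

*Autonomous unpublished manuscript*

**Abstract** If the eigenvectors of a covariance matrix are uniformly distributed, then for every fixed regression vector the $i$th principal component is more correlated with the response than the $j$th with probability $\frac2\pi\arctan\sqrt{\lambda_i/\lambda_j}$. An infinite-dimensional Hilbert space has no uniformly distributed basis, and we ask what a random eigenbasis can still guarantee there. We show that the lower bound $\frac2\pi\arctan\sqrt{\mu_i/\mu_j}$ can be secured for all regression vectors and all $i<j$ if and only if $\lambda_k/\mu_k$ decreases to zero. The finite-dimensional formula is therefore unattainable, but for every strictly decreasing spectrum the higher-ranking component can be made the favourite in all comparisons. Under a doubling condition, a series test determines exactly how smooth the eigenfunctions can then be. We also obtain a Hilbertian form of Li's conjecture on the first component.

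**Keywords** principal components regression · Hilbertian random variables · random orthonormal bases · Cauchy distribution · Sobolev smoothness

## 1 Introduction

Principal components regression keeps the directions in which the predictor varies most, and it selects them without looking at the response. Why these directions should be useful is an old question, raised by Cox (1968) and surveyed by Cook (2007). Li (2007) suggested a probabilistic answer.

**Conjecture 1** If the covariance matrix of the predictor is drawn uniformly, and independently of the regression vector, then the first principal component is more likely than any other to be the one most correlated with the response.

Artemiou and Li (2009) proved a pairwise version. Ni (2011) computed the pairwise probability when either the regression vector or the covariance matrix has a rotation invariant distribution, and Artemiou and Li (2013) extended the calculation to single-index models.

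Jones and Artemiou (2020) took the problem to infinite-dimensional Hilbert spaces, where rotation invariance is unavailable. They worked with a random regression vector. For elliptical distributions they recovered the tendency under a condition linking that distribution to the covariance operator of the predictor.

In this paper, we ask whether the assumptions on the regression vector can be dropped altogether. *Can a covariance operator be oriented at random so that, whatever the regression vector, each principal component tends to beat every later one?* The difficulty is that there are infinitely many pairs to compare, and that the regression vector may lie far from wherever the leading eigenvectors are concentrated.

The answer is yes. Theorem 2 identifies all the arctangent bounds that can be guaranteed. Theorem 3 finds their exact price, which is roughness of the eigenfunctions. Theorem 4 compares the first component with all the others at once. As far as we know, the question has not been considered before.

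Section 2 recalls the earlier results. Section 3 gives a construction, four lemmas and the theorems, and Section 4 discusses them. Standard material is collected in Appendix A and the proofs are in Appendix B.

*Remark 1* Throughout, $\mathcal H$ is a real, separable, infinite-dimensional Hilbert space with a fixed orthonormal basis $(e_n)$. A *spectrum* is a summable sequence $\lambda_1\ge\lambda_2\ge\dots>0$. An *orientation* is a random complete orthonormal basis $\Phi=(\phi_k)$ of $\mathcal H$. The predictor is $X$, the real response is $Y$, and the regression vector is $g$. We write
$$\Gamma=\sum_k\lambda_k\,\phi_k\otimes\phi_k,\qquad c_k=\langle\phi_k,g\rangle,\qquad \rho_k=\operatorname{Corr}^2(Y,\langle\phi_k,X\rangle\mid\Phi),\qquad F(x)=\tfrac2\pi\arctan x .$$
Unless stated otherwise, $g$ is fixed and nonzero. Bounds that hold for all such $g$ extend by conditioning to any nonzero random $g$ independent of $(X,\Phi)$.

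## 2 Review of previous results

We use the conditional independence model of Artemiou and Li (2013) and Jones and Artemiou (2020).

**Assumption 1** *Almost surely:*

1. $\mathbb E(X\mid\Phi)=0$ *and* $\operatorname{Var}(X\mid\Phi)=\Gamma$
2. $Y\perp\!\!\!\perp X\mid(\langle g,X\rangle,\Phi)$
3. $\mathbb E(\langle h,X\rangle\mid\langle g,X\rangle,\Phi)$ *is linear in* $\langle g,X\rangle$ *for each* $h\in\mathcal H$
4. $\operatorname{Var}(Y\mid\Phi)<\infty$ *and* $\operatorname{Cov}(Y,\langle g,X\rangle\mid\Phi)\ne0$.

Conditions 1–3 give $\operatorname{Cov}(Y,\langle\phi_k,X\rangle\mid\Phi)=\lambda_kc_k\operatorname{Cov}(Y,\langle g,X\rangle\mid\Phi)/\langle g,\Gamma g\rangle$. Hence, as in those papers,
$$\rho_k=\lambda_kc_k^2\;\frac{\operatorname{Corr}^2(Y,\langle g,X\rangle\mid\Phi)}{\langle g,\Gamma g\rangle}.\tag{1}$$
The $\rho_k$ are thus ordered in the same way as the $\lambda_kc_k^2$. This is our only use of the model.

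**Theorem 1** (Ni 2011; Artemiou and Li 2013) *Replace $\mathcal H$ by $\mathbb R^p$. Suppose that Assumption 1 holds and that $\Phi$ is Haar distributed. Then, for every $g\neq0$ and $i<j$,*
$$\mathbb P(\rho_i>\rho_j)=F\big(\sqrt{\lambda_i/\lambda_j}\big).\tag{2}$$

Jones and Artemiou (2020, Theorem 5) obtain (2) in $\mathcal H$ for a random $g$ such that $(c_1,\dots,c_n)$ is spherical for every $n$. In infinite dimensions that hypothesis forces $g=0$, since the $c_k$ are then identically distributed and also tend to zero. Their Theorem 6 treats elliptical $g$, and the resulting probability depends on how the covariance of $g$ is aligned with $\Gamma$.

Jones et al. (2020) develop the invariance argument for kernel principal components, and Jones and Artemiou (2021) extend its model-free part to an infinite-dimensional setting. In this line of work an invariance property is a hypothesis. Our concern is which conclusions some distribution on the whole of $\mathcal H$ actually delivers.

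*Remark 2* Randomising $g$ cannot succeed without a link to $\Gamma$. Let $g\ne0$ have any distribution. Fubini's theorem, applied to an independent nondegenerate Gaussian vector, gives a unit vector $h$ with $\langle g,h\rangle\neq0$ almost surely. Take $\phi_j=h$ and let $\phi_i$ run through an orthonormal sequence in $h^\perp$. Then $c_i\to0$, so $\mathbb P(\rho_i\ge\rho_j)\to0$.

## 3 Main Results

**Definition 1** Given the spectrum, an orientation *guarantees* a positive sequence $\mu=(\mu_k)$ if
$$\mathbb P(\rho_i>\rho_j)\ge F\big(\sqrt{\mu_i/\mu_j}\big)\qquad\text{for every }g\ne0\text{ and all }i<j.$$

To build orientations, we keep a finite pool of orthonormal vectors. At each step we add one vector, rotate the pool uniformly, and release some of its members.

**Definition 2** A *schedule* is an integer sequence with $s_0=0$ and $1\le s_k\le d_k:=s_{k-1}+1$ for $k\geq1$. Put
$$f_k=d_k-s_k,\qquad \Pi_0=1,\qquad \Pi_k=\prod_{l\le k}\frac{s_l}{d_l}.$$
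Let $(u_k)$ be the standard basis of $\ell^2$, and let $R_k$ be independent Haar orthogonal matrices of order $d_k$. Starting with $W_0$ empty, define
$$[\,W_k,\;V_k\,]=[\,W_{k-1},\;u_k\,]\,R_k,\tag{3}$$
where $W_k$ has $s_k$ columns and $V_k$ has $f_k$ columns, all in $\ell^2$. List the columns of $V_1,V_2,\dots$ as $v_1,v_2,\dots$. The *staircase system* of the schedule is $\psi_k=\sum_n\langle u_k,v_n\rangle e_n$, $k\ge1$.

The first two lemmas concern a fixed schedule with $\Pi_k\to0$.

**Lemma 1** *The staircase system is almost surely a complete orthonormal basis of $\mathcal H$. For $k\ge i$,*
$$\mathbb E\sum_{n>k}\langle\psi_i,e_n\rangle^2\le\Pi_k/\Pi_{i-1}.$$

The next lemma is our replacement for sphericity. Its point is that the joint law of the $Z_k$ and $B_k$ does not depend on $g$.

**Lemma 2** *Let $\langle g,e_n\rangle\ne0$ for infinitely many $n$, and let $K\ge1$. On an extension of the probability space there are mutually independent variables*
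$$Z_k\sim N(0,1)\quad(k\le K),\qquad B_k\sim\operatorname{Beta}(s_k/2,f_k/2)\quad(k<K),$$
*and positive variables $\sigma_k$, possibly dependent on these, such that*
$$\langle\psi_k,g\rangle=\sigma_kZ_k\quad(k\le K),\qquad \sigma_k^2\ge B_k\sigma_{k+1}^2\quad(k<K).$$
*If $f_k=0$, then $B_k=1$ and $\sigma_k=\sigma_{k+1}$.*

Write $\gamma_k$ for the mean of $1/B_k$. It equals $1$ if $f_k=0$, and $(d_k-2)/(s_k-2)$ if $s_k\ge3$. Releasing vectors is necessary for completeness, but each release makes $\gamma_k$ exceed one. A random schedule spreads this cost over the indices in a prescribed way. Call a positive nonincreasing sequence $w$ *doubling* if $\sup_kw_k/w_{2k}<\infty$.

**Lemma 3** *For every doubling sequence $w$ there is a random schedule such that:*

1. $\mathbb E\prod_{k=i}^{j-1}\gamma_k\le w_i^2/w_j^2$ *for all* $i<j$
2. $\sup_k\Pi_k/w_k^2<\infty$ *almost surely*
3. $f_k=0$ *whenever* $w_k=w_{k+1}$.

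The last lemma applies to every orientation and supplies the converse statements.

**Lemma 4** *Fix $i$ and a finite-dimensional subspace $\mathcal V\subset\mathcal H$. Let $D=\operatorname{dist}(\phi_i,\mathcal V)$ and $\eta_j=\operatorname{dist}(\phi_j,\mathcal V+\mathbb R\phi_i)$. Then $\sum_{j\ne i}(1-\eta_j^2)\le\dim\mathcal V$. Moreover, for $j\ne i$ and $t>0$,*
$$\sup_{g\ne0}\mathbb P(|c_j|>t|c_i|)\ge\mathbb E\,F\Big(\frac{\eta_j}{tD}\Big),$$
*where $0/0=0$ and $F(\infty)=1$.*

We can now answer the question of Section 1.

**Theorem 2** *Suppose that Assumption 1 holds. Let $\lambda$ be any spectrum and $\mu$ any positive sequence. There is an orientation that guarantees $\mu$ if and only if $\lambda_k/\mu_k$ is nonincreasing and tends to zero.*

Taking $\mu=\lambda$ shows that no orientation satisfies (2) for all $g$ and all pairs, even as a lower bound. On the other hand, for each $0<\theta<1$ there is one orientation with
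$$\mathbb P(\rho_i>\rho_j)\ge\frac2\pi\arctan\Big\{\Big(\frac{\lambda_i}{\lambda_j}\Big)^{\theta/2}\Big\}\qquad\text{for every }g\ne0\text{ and all }i<j.\tag{4}$$
The right side exceeds $1/2$ whenever $\lambda_i>\lambda_j$.

For functional data it matters what the eigenfunctions look like. For a positive nondecreasing sequence $b$, let
$$\mathcal H_b=\Big\{h\in\mathcal H:\sum_nb_n\langle h,e_n\rangle^2<\infty\Big\}.$$

**Theorem 3** *Suppose:*

1. *Assumption 1 holds and the spectrum $\lambda$ is doubling*
2. *$\mu$ is positive and nonincreasing*
3. *$\lambda_k/\mu_k$ is nonincreasing and tends to zero.*

*Then $\mu$ is guaranteed by some orientation with all $\phi_k\in\mathcal H_b$ almost surely if and only if*
$$\sum_n(b_{n+1}-b_n)\frac{\lambda_n}{\mu_n}<\infty.\tag{5}$$
*Condition (5) is necessary even if only $\phi_1$ is required to lie in $\mathcal H_b$. If $\sum_n(b_{n+1}-b_n)\lambda_n=\infty$, then every orientation with $\phi_1\in\mathcal H_b$ almost surely satisfies*
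$$\inf_{g\ne0}\ \inf_{j\ge2}\ \mathbb P(\rho_1\ge\rho_j)=0.\tag{6}$$

For example, let $\lambda_k\asymp k^{-\alpha}$ with $\alpha>1$, and let $b_n=n^{2\nu}$ with $\nu>0$. Then (4) is compatible with eigenfunctions of smoothness $\nu$ exactly when
$$\nu<\alpha(1-\theta)/2 .$$
In particular, take $\mathcal H=L^2[0,1]$, the cosine basis, and the Brownian spectrum $\lambda_k=\pi^{-2}(k-\frac12)^{-2}$. For any $\nu<1$, the eigenfunctions can lie in the Sobolev space of order $\nu$ while $\mathbb P(\rho_i>\rho_j)>1/2$ for all $g\neq0$ and $i<j$. If instead $\phi_1$ almost surely lies in the Sobolev space of order one, then for a suitable fixed $g$ a suitable fixed later component beats the first with probability as close to one as we please.

Finally we return to Conjecture 1. With $Z_1,Z_2,\dots$ independent standard normal variables, let
$$\pi_k=\mathbb P\big(\lambda_kZ_k^2=\max_l\lambda_lZ_l^2\big).$$

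**Theorem 4** *Suppose that Assumption 1 holds, that $\lambda_k/\mu_k$ is positive, nonincreasing and tends to zero, and that $\varepsilon>0$. There is an orientation that guarantees $\mu$ and satisfies*
$$\big|\mathbb P(\rho_k=\max_l\rho_l)-\pi_k\big|\le\varepsilon\qquad\text{for every }g\ne0\text{ and }k\ge1 .$$
*If $\lambda_1>\lambda_2$, it can be chosen so that also*
$$\mathbb P(\rho_1=\max_l\rho_l)>\mathbb P(\rho_k=\max_l\rho_l)\qquad\text{for every }g\ne0\text{ and }k\ge2 .$$

## 4 Discussion

In finite dimensions, rotating the regression vector and rotating the covariance matrix have the same effect. In infinite dimensions they do not. No distribution for $g$ works against every eigenbasis (Remark 2), whereas a suitable distribution for the eigenbasis works against every $g$. Theorem 3 marks the limit of this explanation of principal components regression. If the leading eigenfunction is known to be sufficiently smooth, some assumption on $g$ is unavoidable.

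The orientation need not be tailored to a single spectrum. By inequality (7) below with $w_k=k^{-a/2}$, $a>0$, one orientation guarantees $\mu_k=k^a\lambda_k$ for all spectra simultaneously. The eigenvalues may therefore be random and independent of the eigenvectors, as in Artemiou and Li (2009).

The construction has several antecedents. Building random orthogonal matrices along a chain of subspaces recalls the subgroup algorithm of Diaconis and Shahshahani (1987). Replacing a missing uniform law by a biased, sequentially generated one recalls the infinite Mallows permutations of Gnedin and Olshanski (2010). Borodin and Olshanski (2001) study a different substitute for Haar measure, carried by a space of infinite matrices. Lemma 4 is a least favourable prior argument that uses the Cauchy ratio calculation familiar from Arnold and Brockett (1992) and Ni (2011).

Our theorems concern population components, and they say what a distribution of covariance operators can achieve, not that any particular data source follows one. We have not determined the form of (5) for spectra that are not doubling, nor whether $\mathbb P(\rho_k=\max_l\rho_l)$ can be made monotone in $k$ for every $g$.

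## A Essential Definitions

The operator $h\otimes h$ maps $x$ to $\langle h,x\rangle h$. A matrix $W$ with $s$ columns in $\ell^2$ is regarded as a map $\mathbb R^s\to\ell^2$, with adjoint $W^*$. We take $\chi^2_0$ to be the point mass at $0$ and $\operatorname{Beta}(a,0)$ to be the point mass at $1$. The following standard facts are used.

**(A1)** If $Z,Z'$ are independent standard normal variables, then $\mathbb P(|Z|\le x|Z'|)=F(x)$. On $(0,\infty)$ the function $F$ is increasing and concave, and $F(x)+F(1/x)=1$. Also $\mathbb P(|a+Z|>x)\ge\mathbb P(|Z|>x)$ for every real $a$.

**(A2)** Let $\tau$ be one coordinate of a uniform unit vector in $\mathbb R^d$, and let $G\sim\chi_d^2$ be independent of it. Then $\tau\sqrt G\sim N(0,1)$ and $(1-\tau^2)G\sim\chi^2_{d-1}$ are independent.

**(A3)** If $G'\sim\chi_s^2$ with $s\geq1$ and $G''\sim\chi_f^2$ are independent, then $G'+G''\sim\chi^2_{s+f}$ and $G'/(G'+G'')\sim\operatorname{Beta}(s/2,f/2)$ are independent.

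**(A4)** A sum of $n$ martingale differences bounded in modulus by one is less than $-x$ with probability at most $e^{-x^2/(2n)}$, for $x>0$. A square-integrable martingale converges almost surely on the event that its conditional variances have a finite sum. See Williams (1991) for both facts.

## B Proofs

*Proof (Lemma 1)* By induction on (3), the columns of $V_1,\dots,V_k,W_k$ form an orthonormal basis of $\operatorname{span}(u_1,\dots,u_k)$. Exactly $k-s_k$ of them are among the $v_n$. So for $k\ge i$,
$$\operatorname{dist}^2\big(u_i,\operatorname{span}(v_1,\dots,v_{k-s_k})\big)=\|W_k^*u_i\|^2 .$$
Equation (3) also gives
$$(W_k^*u_i,\;V_k^*u_i)=R_k^{\mathrm T}\,(W_{k-1}^*u_i,\;\langle u_k,u_i\rangle).$$
The vector being rotated is independent of $R_k$. It equals $(0,1)$ if $k=i$, and $(W_{k-1}^*u_i,0)$ if $k>i$. After the rotation, the first $s_k$ coordinates carry on average the fraction $s_k/d_k$ of its squared norm. Hence $\mathbb E\|W_k^*u_i\|^2=\Pi_k/\Pi_{i-1}\to0$.

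It follows that, almost surely, every $u_i$ is in the closed span of the $v_n$. The map $T:\mathcal H\to\ell^2$ with $Te_n=v_n$ is then a surjective isometry, and the $\psi_i=T^*u_i$ form a complete orthonormal basis. Finally,
$$\sum_{n>k}\langle\psi_i,e_n\rangle^2\le\sum_{n>k-s_k}\langle u_i,v_n\rangle^2=\|W_k^*u_i\|^2. \qquad\square$$

*Proof (Lemma 2)* Put $y_k=W_k^*Tg$ and $g^{(k)}=V_k^*Tg$. The vector $g^{(k)}$ is not random, since it is the $k$th consecutive block, of length $f_k$, of the coordinates $\langle g,e_n\rangle$. As $\langle\psi_k,g\rangle=\langle u_k,Tg\rangle$, equation (3) gives the backward recursion
$$(y_{k-1},\;\langle\psi_k,g\rangle)=R_k\,(y_k,\;g^{(k)}).$$

We claim that $y_k$ is almost surely a function of $(R_l)_{l>k}$. For a vector $g$ with finitely many nonzero coordinates, $y_l=0$ for all large $l$, and the claim follows from the recursion. The general case follows by truncating $g$, because $\|W_k^*T\|\le1$.

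Let $r_k=\|(y_k,g^{(k)})\|$. If $l\ge2$ and $r_l>0$ almost surely, then $y_{l-1}\ne0$ almost surely, because $R_l$ is independent of the vector it rotates and $s_{l-1}\ge1$. Since $g^{(l)}\neq0$ for infinitely many $l$, all the $r_k$ are almost surely positive. The vector $r_k^{-1}R_k(y_k,g^{(k)})$ is thus uniform on the unit sphere, independent of $(R_l)_{l>k}$, and a function of $(R_l)_{l\ge k}$. These vectors are therefore mutually independent. Their last coordinates $\tau_k$ satisfy
$$\langle\psi_k,g\rangle=r_k\tau_k,\qquad r_k^2=(1-\tau_{k+1}^2)\,r_{k+1}^2+\|g^{(k)}\|^2 .$$

Take $G_K\sim\chi^2_{d_K}$ and $G_k''\sim\chi^2_{f_k}$ for $k<K$, independent of each other and of the rotations. For $k=K-1,\dots,1$, define
$$G_k'=(1-\tau_{k+1}^2)G_{k+1},\qquad G_k=G_k'+G_k'',\qquad B_k=G_k'/G_k .$$
For $k\le K$, set $Z_k=\tau_k\sqrt{G_k}$ and $\sigma_k=r_k/\sqrt{G_k}$.

Recall that $d_{k+1}-1=s_k$. By (A2) and (A3), step $k$ turns the independent triple $(G_{k+1},\tau_{k+1},G_k'')$ into an independent triple $(Z_{k+1},B_k,G_k)$ with laws $N(0,1)$, $\operatorname{Beta}(s_k/2,f_k/2)$ and $\chi^2_{d_k}$. By backward induction, the input triple is independent of the $Z$'s and $B$'s already produced and of the inputs not yet used. A last application of (A2) handles $Z_1$. This proves the stated joint law.

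Finally, $\langle\psi_k,g\rangle=\sigma_kZ_k$, and the recursion for $r_k^2$ becomes
$$\sigma_k^2=B_k\sigma_{k+1}^2+\|g^{(k)}\|^2/G_k .$$
The last term is nonnegative, and it vanishes when $f_k=0$. $\square$

*Proof (Lemma 3)* Let $q_k=w_{k+1}^2/w_k^2$. Put $s_1=1$, $s_2=2$, and write $a_k=s_k-2$ for $k\ge2$. For $k\ge3$, let
$$x_k=\max\{1,\;q_k(a_{k-1}+1)\}.$$
Given the past $\mathcal F_{k-1}$, choose $a_k\in\{\lfloor x_k\rfloor,\lceil x_k\rceil\}$ at random in such a way that
$$\mathbb E(1/a_k\mid\mathcal F_{k-1})=1/x_k .$$
Then $1\le a_k\le a_{k-1}+1$, so we have a schedule. If $q_k=1$, then $a_k=a_{k-1}+1$, which gives property 3. We have $\gamma_1=\gamma_2=1$, and $\gamma_k=(a_{k-1}+1)/a_k$ for $k\ge3$. Thus $\mathbb E(\gamma_k\mid\mathcal F_{k-1})\le1/q_k$, which gives property 1.

For property 2 we first show that the pool grows linearly. Let $\epsilon_k=a_k-\mathbb E(a_k\mid\mathcal F_{k-1})$, so that $|\epsilon_k|\le1$. Jensen's inequality gives $\mathbb E(a_k\mid\mathcal F_{k-1})\ge x_k$, and hence $a_k\ge q_k(a_{k-1}+1)+\epsilon_k$. Iterating,
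$$a_n\ge\sum_{k=3}^n\frac{w_{n+1}^2}{w_k^2}+\sum_{k=3}^n\frac{w_{n+1}^2}{w_{k+1}^2}\,\epsilon_k .$$
By doubling, the terms of the first sum with $k\ge(n+1)/2$ are bounded below by a positive constant. By (A4) and the Borel–Cantelli lemma, the second sum is almost surely at least $-n^{2/3}$ for all large $n$. So $\liminf a_n/n>0$ almost surely. In particular, $x_k=q_k(a_{k-1}+1)$ for all large $k$.

Now factorise:
$$\Pi_n=\prod_{k=3}^n\frac{a_k+2}{a_{k-1}+3}=\prod_{k=3}^n\frac{a_k}{a_{k-1}+1}\ \prod_{k=3}^n\frac{1+2/a_k}{1+2/(a_{k-1}+1)} .$$
In the last product, the final numerator is at most $3$ and the first denominator equals $3$. Pairing each remaining numerator with the next denominator bounds this product by $\prod_{k\ge3}(1+2/a_k^2)<\infty$.

The factors $a_k/(a_{k-1}+1)$ equal $q_k/(1+\zeta_k)$ for large $k$, where $\zeta_k=x_k/a_k-1>-1$. The $\zeta_k$ are martingale differences with $|\zeta_k|\le1/\lfloor x_k\rfloor$, and this predictable bound is almost surely square summable. By (A4), $\sum\zeta_k$ converges. As $\sum\zeta_k^2<\infty$ too, $\prod(1+\zeta_k)$ converges to a positive limit. Hence $\Pi_n=O(\prod_{k\le n}q_k)=O(w_n^2)$ almost surely. $\square$

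*Proof (Lemma 4)* Let $P$ be the orthogonal projection onto $\mathcal V+\mathbb R\phi_i$. Then $1-\eta_j^2=\|P\phi_j\|^2$ and $\sum_j\|P\phi_j\|^2\le\dim\mathcal V+1$. The term $j=i$ equals one, which gives the first claim.

Let $(h_n)$ be an orthonormal basis of $\mathcal V^\perp$. Put $g_N=\sum_{n\le N}\xi_nh_n$, where the $\xi_n$ are independent standard normal variables, independent of $\Phi$. Given $\Phi$, the pair $(\langle\phi_i,g_N\rangle,\langle\phi_j,g_N\rangle)$ converges in law to a centred Gaussian pair. Its covariance is the Gram matrix of the projections of $\phi_i,\phi_j$ onto $\mathcal V^\perp$. The limit can therefore be written as $(DZ,\,aZ+\eta_jZ')$ for some real $a$. By the portmanteau theorem and (A1),
$$\liminf_N\mathbb P\big(|\langle\phi_j,g_N\rangle|>t|\langle\phi_i,g_N\rangle|\ \big|\ \Phi\big)\ge\mathbb P\big(\eta_j|Z'|>tD|Z|\ \big|\ \Phi\big)=F\Big(\frac{\eta_j}{tD}\Big).$$
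Take expectations and apply Fatou's lemma. For each $N$, the unconditional probability is an average over nonzero values of $g_N$, so it is at most the supremum over $g\neq0$. $\square$

*Proof (Theorem 2)* **Step 1: the orientation.** Let $w$ be any doubling sequence tending to zero, and let $b$ be positive and nondecreasing. Here $b_n=1$ suffices, and general $b$ is needed for Theorem 3. Draw the schedule of Lemma 3 and then its staircase system, which is complete by Lemma 1. Independently, take standard normal variables $\xi_n$ and set
$$\xi=\sum_n2^{-n}b_n^{-1/2}\xi_ne_n,\qquad Oh=h-2\frac{\langle h,\xi\rangle}{\|\xi\|^2}\,\xi,\qquad\phi_k=O\psi_k .$$
The reflection $O$ is orthogonal and self-adjoint. So $\Phi$ is an orientation and $c_k=\langle\psi_k,Og\rangle$.

Fix $g\ne0$. Almost surely $\langle g,\xi\rangle\ne0$. If coordinates $n$ and $n+1$ of $Og$ both vanish, then the corresponding pair of coordinates of $\xi$ is a multiple of a fixed vector in $\mathbb R^2$. This has probability zero. Lemma 2 therefore applies to $Og$, conditionally on $\xi$ and the schedule.

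Let $i<j$ and $M=\prod_{k=i}^{j-1}B_k^{-1/2}$. Since $\sigma_j\le M\sigma_i$, the event $|c_j|\ge t|c_i|$ implies $|Z_i|\le(M/t)|Z_j|$. The pair $(Z_i,Z_j)$ is independent of $M$, and $\mathbb EM^2\le w_i^2/w_j^2$ by Lemma 3. By (A1) and Jensen's inequality,
$$\mathbb P(|c_j|\ge t|c_i|)\le\mathbb E\,F(M/t)\le F\Big(\frac{w_i}{t\,w_j}\Big)\qquad(g\ne0,\ i<j,\ t>0).\tag{7}$$
With $t=\sqrt{\lambda_i/\lambda_j}$, this and (1) show that $\Phi$ guarantees the sequence $\lambda_k/w_k^2$.

**Step 2: sufficiency.** Now let $w_k=\sqrt{\lambda_k/\mu_k}$ be nonincreasing with limit zero. We construct a doubling sequence $\tilde w$ tending to zero such that
$$\tilde w_1=1,\qquad 1\le\frac{\tilde w_k}{\tilde w_{k+1}}\le\frac{w_k}{w_{k+1}},\qquad\sum_k\frac{\lambda_k}{\tilde w_k^2}<\infty.\tag{8}$$
Step 1 applied to $\tilde w$ then gives (7) for $w$ as well, and so guarantees $\mu$. The summability in (8) is for use in Theorem 4.

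For $r\ge0$, let $I_r=\{2^r,\dots,2^{r+1}-1\}$ and $\Delta_r=\log(w_{2^r}/w_{2^{r+1}})$. Since $\lambda$ is summable, there are $0\le L_r\uparrow\infty$ with $\sum_re^{2L_r}\sum_{k\in I_r}\lambda_k<\infty$. Define recursively
$$\tilde\Delta_r=\min\Big\{1,\ \Delta_r,\ L_r-\sum_{l<r}\tilde\Delta_l\Big\}\ge0 .$$
If $\sum\tilde\Delta_r$ were finite, we would have $\tilde\Delta_r=\min(1,\Delta_r)$ for large $r$, contradicting $\sum\Delta_r=\infty$. Put $\tilde w_1=1$ and
$$\tilde w_k/\tilde w_{k+1}=(w_k/w_{k+1})^{\tilde\Delta_r/\Delta_r}\qquad(k\in I_r),$$
with $0/0=0$. Then $\tilde w_k\to0$, $\tilde w_k/\tilde w_{2k}\le e^2$, and $\tilde w_k\ge e^{-L_r}$ on $I_r$. This gives (8).

**Step 3: necessity.** Suppose that $\Phi$ guarantees $\mu$, and again put $w_k=\sqrt{\lambda_k/\mu_k}$. For $i<j$ we have $\sup_g\mathbb P(\rho_j>\rho_i)\le F(\sqrt{\mu_j/\mu_i})$. Lemma 4 with $\mathcal V=\{0\}$ bounds the same supremum below by $F(\sqrt{\lambda_j/\lambda_i})$. Hence $w$ is nonincreasing.

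Next take $i=1$ and $\mathcal V=\operatorname{span}(e_1,\dots,e_n)$. Write $D_n$ for the corresponding $D$, and let $t_j=\sqrt{\lambda_1/\lambda_j}$. Lemma 4 gives
$$\mathbb E\Big[t_j\arctan\frac{\eta_j}{t_jD_n}\Big]\le t_j\arctan\frac{w_1}{t_jw_j}\le\frac{w_1}{w_j}.$$
As $j\to\infty$, we have $t_j\to\infty$, and $\eta_j\to1$ by the first part of Lemma 4. Fatou's lemma gives $\mathbb E(1/D_n)\le\lim_jw_1/w_j$. Since $D_n\downarrow0$, the left side tends to infinity with $n$. Thus $w_j\to0$. $\square$

*Proof (Theorem 3)* We use the identity
$$\sum_nb_n\langle h,e_n\rangle^2=b_1\|h\|^2+\sum_k(b_{k+1}-b_k)\sum_{n>k}\langle h,e_n\rangle^2.\tag{9}$$

**Sufficiency.** The sequence $w_k=\sqrt{\lambda_k/\mu_k}$ is doubling, because $\lambda$ is doubling and $\mu$ is nonincreasing. The orientation of Step 1 above therefore guarantees $\mu$. By Lemma 1, the conditional mean of
$$\sum_{k\ge i}(b_{k+1}-b_k)\sum_{n>k}\langle\psi_i,e_n\rangle^2$$
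given the schedule is at most $\Pi_{i-1}^{-1}\sum_k(b_{k+1}-b_k)\Pi_k$. This is almost surely finite, by (5) and property 2 of Lemma 3. By (9), every $\psi_i$ is almost surely in $\mathcal H_b$. So is $\xi$, and hence so is every $\phi_i$.

**Necessity.** We prove the following claim. Suppose that $\phi_1\in\mathcal H_b$ almost surely, and that $\sup_g\mathbb P(\rho_j>\rho_1)\le F(\kappa_j)$ for all $j\ge2$, where $(\kappa_j)_{j\geq1}$ is positive and nonincreasing. Then
$$\sum_n(b_{n+1}-b_n)\lambda_n/\kappa_n^2<\infty.\tag{10}$$
The choice $\kappa_j=\sqrt{\mu_j/\mu_1}$ gives (5). If (6) fails, a constant sequence $\kappa$ is admissible, and (10) gives $\sum_n(b_{n+1}-b_n)\lambda_n<\infty$. So the claim implies both remaining assertions.

The ratio $F(2x)/F(x)$ is continuous and greater than one on $(0,\kappa_1]$, and it tends to two at zero. We can therefore choose an integer $L>3$ and a number $\beta>1$ such that
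$$\frac{L-3}{L-1}\,F(2x)\ge\beta F(x)\qquad(0<x\le\kappa_1).$$
Keep the notation $D_n,\eta_j,t_j$ of Step 3. By doubling, $C=\sup_nt_{Ln}/t_n$ is finite.

By Lemma 4, fewer than $2n$ indices $j\ge2$ have $\eta_j<1/2$. So at least $(L-3)n$ of the $(L-1)n$ indices in $(n,Ln]$ have $\eta_j\ge1/2$. On the event
$$A_n=\{D_n<(4Ct_n\kappa_n)^{-1}\},$$
each of these indices satisfies $\eta_j/(t_jD_n)\ge2\kappa_n$. Averaging the inequality of Lemma 4 over $j\in(n,Ln]$ gives
$$F(\kappa_n)\ge\frac{L-3}{L-1}\,F(2\kappa_n)\,\mathbb P(A_n)\ge\beta F(\kappa_n)\,\mathbb P(A_n).$$
Hence $\mathbb P(A_n^c)\ge\delta:=1-1/\beta>0$ for every $n$.

By (9), $S=\sum_n(b_{n+1}-b_n)D_n^2$ is almost surely finite. Choose a constant $S_0$ with $\mathbb P(S>S_0)\le\delta/2$. Each event $A_n^c\cap\{S\le S_0\}$ has probability at least $\delta/2$, so
$$S_0\ge\mathbb E\big(S\,\mathbf 1_{\{S\le S_0\}}\big)\ge\frac{\delta}{2}\sum_n\frac{b_{n+1}-b_n}{16C^2t_n^2\kappa_n^2}.$$
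Since $t_n^2=\lambda_1/\lambda_n$, this is (10). $\square$

*Proof (Theorem 4)* Take $\tilde w$ from (8). Choose $m$ so large that
$$\varepsilon_m:=\Big(\lambda_1^{-1}\sum_{k>m}\lambda_k/\tilde w_k^2\Big)^{1/2}\le\varepsilon .$$
Apply Step 1 to the doubling sequence $(\tilde w_{\max(k,m)})_k$. Its consecutive ratios are no larger than those of $w$, so the resulting orientation guarantees $\mu$.

By Lemma 3, $f_k=0$ for $k<m$. Lemma 2 then gives $(c_1,\dots,c_m)=\sigma_1(Z_1,\dots,Z_m)$. So the position of the largest of $\rho_1,\dots,\rho_m$ has the same law as the position of the largest of $\lambda_1Z_1^2,\dots,\lambda_mZ_m^2$.

For $m<k\le K$, put $M_k=\prod_{l<k}B_l^{-1/2}$. Then $\sigma_k\le M_k\sigma_1$ and $\mathbb EM_k^2\le\tilde w_k^{-2}$. Using independence, the bound $\mathbb P(|Z_1|\le x)\le x$ and Jensen's inequality,
$$\mathbb P\Big(\max_{m<k\le K}\rho_k\ge\rho_1\Big)\le\mathbb P\Big(\lambda_1Z_1^2\le\sum_{m<k\le K}\lambda_kM_k^2Z_k^2\Big)\le\varepsilon_m .$$
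Let $K\to\infty$. The same calculation with $M_k=1$ applies to the sequence $\lambda_kZ_k^2$.

For $k>m$, both $\mathbb P(\rho_k=\max_l\rho_l)$ and $\pi_k$ therefore lie in $[0,\varepsilon_m]$. For $k\le m$, both lie in $[p-\varepsilon_m,\,p]$, where $p$ is the common probability that position $k$ is largest among the first $m$. This proves the first assertion.

For $i<k$, exchanging $Z_i$ and $Z_k$ maps the event defining $\pi_k$ into the event defining $\pi_i$. So $\pi$ is nonincreasing. For $(i,k)=(1,2)$, the image misses the event that $\lambda_1Z_1^2$ is largest and $\lambda_2Z_1^2<\lambda_1Z_2^2$. That event has positive probability when $\lambda_1>\lambda_2$. Hence $\pi_1>\pi_2$, and the second assertion follows on taking $\varepsilon_m<(\pi_1-\pi_2)/2$. $\square$
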